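\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\xs}{\mathbf{x}^*}

\begin{document}

\title{\bf Bounding Membership Inference with One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential Privacy (DP) limits how sure an adversary can be that a given point was used to train a model. Thudi, Shumailov, Boenisch and Papernot quantified this with sharp upper and lower bounds on the positive accuracy (precision) of every membership inference (MI) attack, when training points are sampled independently. Their proof, like the shorter Bayesian arguments in the literature, writes positive accuracy as a quotient and then estimates the quotient.

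We instead compute the difference between the positive accuracy and the claimed bound. Averaging over one coin toss shows that this difference is a multiple of the expected slack in the DP inequality, so its sign is immediate. That identity is the whole proof. It also gives the cases of equality and the extension to $(\varepsilon,\delta)$-DP. The best earlier arguments are already only a few lines long, so the saving over them is modest, and we state exactly what it is.
\end{abstract}

\section{Introduction}

Differential Privacy (DP) \citep{dwork2006} compares the behaviour of a training algorithm on two fixed datasets. Membership Inference (MI) \citep{shokri2017} poses a question in the other direction: having seen the model, how likely is it that a point $\xs$ was in the training set?

The main theorem of \citet[Theorem~1]{thudi2022} connects the two. Suppose that points enter the training set independently, that $\xs$ enters with probability $p=1-q$, and that training is $\varepsilon$-DP. Then an attack which declares $\xs$ a member is right with probability between $(1+e^{\varepsilon}q/p)^{-1}$ and $(1+e^{-\varepsilon}q/p)^{-1}$.

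In this paper we prove that theorem without forming a likelihood ratio or applying Bayes' formula. The observation is that ``the positive accuracy is at most $u$'' is a linear inequality in the output probabilities of the training algorithm, and so is DP. For the right value of $u$, the first inequality is just an average of instances of the second.

The paper offers the following:
\begin{itemize}
\item A proof of both sides of the theorem, for arbitrary sampling probabilities, from one displayed identity and no auxiliary results.
\item Derivations, from the same identity, of a necessary and sufficient condition for equality and of a two-sided bound under $(\varepsilon,\delta)$-DP. The upper half of the latter recovers \citep[Theorem~2]{thudi2022}.
\end{itemize}

\section{Background}

\subsection{Differential Privacy}

Call two datasets adjacent if one is obtained from the other by adding a point. A randomized training algorithm $H$ is $(\varepsilon,\delta)$-DP if
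\begin{equation}
\label{eq:dp}
\PP(H(A)\in S)\le e^{\varepsilon}\,\PP(H(A')\in S)+\delta
\end{equation}
for all adjacent $A,A'$, in either order, and all measurable sets $S$ of models. It is $\varepsilon$-DP if this holds with $\delta=0$.

\subsection{Membership Inference}

As in \citep{thudi2022}, we identify an attack on $\xs$ with the set $S$ of models on which it answers ``member''. For a random training set $D$, we abbreviate $\PP(H(D)\in S)$ to $\PP(S)$, and we assume throughout that $\PP(S)>0$.

\begin{definition}[MI accuracy \citep{thudi2022}]
The attack $S$ has positive accuracy $\pi=\PP(\xs\in D\mid H(D)\in S)$ and negative accuracy $1-\pi$.
\end{definition}

\subsection{Previous Proofs}
\label{ssec:previous}

\citet{thudi2022} expand $\pi$ as a ratio of two sums over datasets. A counting lemma pairs the datasets containing $\xs$ with those that do not, and compares their probabilities. They then split the denominator, reindex half of it, apply DP to each term and cancel a common factor.

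Bayesian readings of DP are older, and go back to \citet{dwork2006}. For independent records, \citet{kifer2014} characterize DP through the ratio of posterior to prior odds, and \citet{li2013} give a related characterization in terms of membership. \citet[Corollary~3.6]{kazan2025} obtain the interval above for an adversary who knows all the other points.

The two shortest routes to the theorem that we know of are the following. The first \emph{averages, then inverts}. By independence, the likelihoods $a=\PP(S\mid\xs\in D)$ and $b=\PP(S\mid\xs\notin D)$ are averages, with equal weights, over adjacent datasets. One deduces from DP that they are nonzero and that $e^{-\varepsilon}\le b/a\le e^{\varepsilon}$. Bayes' formula gives $\pi=(1+qb/(pa))^{-1}$, and monotonicity in $b/a$ finishes the argument. For $p=1/2$ this is the calculation in \citet[proof of Proposition~5.1]{steinke2023}.

The second \emph{inverts, then averages}. \citet[Theorem~1]{sablayrolles2019} condition on the other points, use Bayes' formula to write the posterior as a sigmoid of a shifted log-likelihood ratio, and average over the other points. They conclude with the weaker bound $p+\varepsilon/4$, but using monotonicity of the sigmoid in place of its Lipschitz constant gives the sharp one. See also \citet[Appendix~G]{lassila2025}.

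The tools we use are also standard. Averaging out a single coin is the computation behind the Margulis--Russo formula \citep[Chapter~8]{odonnell2014}, and the case $\lambda=1$ of our identity is the familiar covariance formula for one biased bit. \citet{yeom2018} bound MI advantage by writing it as an expectation and applying DP inside it. Reading DP as a linear constraint on an attack's error rates is the hypothesis-testing view of \citep{wasserman2010,kairouz2015}. What we add is the choice to centre the membership bit at the claimed bound, which makes this linear computation return the sharp bound on precision directly.

\section{Bounds on Positive and Negative Accuracy}

\subsection{The Setting}

The training set $D$ is drawn from a finite pool by including each point independently, each with its own probability. The internal randomness of $H$ is independent of $D$. Fix a point $\xs$ of the pool, and let
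\[
B=\mathbf{1}[\xs\in D],\qquad R=D\setminus\{\xs\},\qquad p=\PP(B=1),\qquad q=1-p.
\]
Thus $B$ and $R$ are independent. (In \citep{thudi2022}, $p$ and $q$ are written $\PP_{\xs}(1)$ and $\PP_{\xs}(0)$.) For a fixed dataset $A$, let $h(A)=\PP(H(A)\in S)$ be the quantity that appears in~\eqref{eq:dp}.

\subsection{The Bounds}

\begin{theorem}[Positive accuracy under $\varepsilon$-DP \citep{thudi2022}]
\label{thm:main}
For $\lambda>0$ let $u_\lambda=\lambda p/(\lambda p+q)$. If $H$ is $\varepsilon$-DP, then every attack satisfies $u_{e^{-\varepsilon}}\le\pi\le u_{e^{\varepsilon}}$. For $p>0$ this reads
\[
\left(1+\frac{e^{\varepsilon}q}{p}\right)^{-1}\le\pi\le\left(1+\frac{e^{-\varepsilon}q}{p}\right)^{-1}.
\]
\end{theorem}

For intuition, charge the adversary $u_\lambda$ for each accusation and pay them $1$ for each correct one. They make a profit exactly when $\pi>u_\lambda$. The proof computes that profit.

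\begin{proof}
For every $\lambda>0$,
\begin{equation}
\label{eq:identity}
\PP(S)\,(\pi-u_\lambda)
=\EE\big[(B-u_\lambda)\,h(D)\big]
=\frac{pq}{\lambda p+q}\,\EE\big[h(R\cup\{\xs\})-\lambda h(R)\big].
\end{equation}
The first equality holds since $\PP(S)\pi=\EE[Bh(D)]$ and $\PP(S)=\EE[h(D)]$. The second averages over $B$ with $R$ fixed, which by independence gives $h(R\cup\{\xs\})$ the weight $p(1-u_\lambda)=\frac{pq}{\lambda p+q}$ and $h(R)$ the weight $-qu_\lambda=-\frac{\lambda pq}{\lambda p+q}$. By DP, the last bracket is $\le0$ for $\lambda=e^{\varepsilon}$ and $\ge0$ for $\lambda=e^{-\varepsilon}$.
\end{proof}

\begin{corollary}[Negative accuracy under $\varepsilon$-DP \citep{thudi2022}]
If $H$ is $\varepsilon$-DP, then every attack satisfies
\[
\frac{q}{q+e^{\varepsilon}p}\le 1-\pi\le\frac{q}{q+e^{-\varepsilon}p}.
\]
\end{corollary}

\begin{proof}
Subtract the bounds of Theorem~\ref{thm:main} from $1$.
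\end{proof}

\paragraph{Remark on equality.}
Let $0<p<1$. A random variable of constant sign has mean zero only if it vanishes almost surely. So by~\eqref{eq:identity}, the upper bound is attained if and only if $h(R\cup\{\xs\})=e^{\varepsilon}h(R)$ almost surely. The same holds for the lower bound with $e^{-\varepsilon}$. Both cases occur for randomized response \citep{warner1965}, which outputs $B$ with probability $e^{\varepsilon}/(1+e^{\varepsilon})$ and $1-B$ otherwise: take $S=\{1\}$ and $S=\{0\}$ respectively.

\section{The Case of $(\varepsilon,\delta)$-DP}

When $\delta>0$, a useful bound has to depend on how often the attack answers ``member'', as \citet{thudi2022} observed. We recall why, and then read such a bound off~\eqref{eq:identity}.

\subsection{Positive Accuracy can Equal One}
\label{ssec:example}

Let $p=1/2$. Suppose that $H$ outputs $1$ with probability $\delta>0$ when $\xs$ is present, and outputs $0$ in all other cases. This standard example is $(\varepsilon,\delta)$-DP for every $\varepsilon\ge0$. The attack $S=\{1\}$ has $\PP(S)=\delta/2$ and $\pi=1$.

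\subsection{A Two-Sided Bound}

\begin{theorem}[Positive accuracy under $(\varepsilon,\delta)$-DP]
If $H$ is $(\varepsilon,\delta)$-DP, then every attack satisfies
\begin{equation}
\label{eq:approx}
\frac{p-pq\delta/\PP(S)}{p+e^{\varepsilon}q}\le\pi\le\frac{e^{\varepsilon}p+pq\delta/\PP(S)}{e^{\varepsilon}p+q}.
\end{equation}
In particular, if $j=\PP(\xs\in D,\,H(D)\in S)>0$, then
\begin{equation}
\label{eq:source}
\pi\le\left(1+\frac{e^{-\varepsilon}q}{p}-\frac{\delta e^{-\varepsilon}q}{j}\right)^{-1}
\end{equation}
whenever the expression in parentheses is positive.
\end{theorem}

\begin{proof}
Identity~\eqref{eq:identity} holds for any $H$. By~\eqref{eq:dp}, its last bracket is at most $\delta$ for $\lambda=e^{\varepsilon}$ and at least $-e^{-\varepsilon}\delta$ for $\lambda=e^{-\varepsilon}$. Dividing by $\PP(S)$ gives~\eqref{eq:approx}. If $j>0$, then $p>0$ and $1/\PP(S)=\pi/j$, so the upper bound in~\eqref{eq:approx} becomes
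\[
\pi\,\big(e^{\varepsilon}p+q-pq\delta/j\big)\le e^{\varepsilon}p.
\]
Dividing by $e^{\varepsilon}p$ and solving for $\pi$ gives~\eqref{eq:source}.
\end{proof}

\paragraph{Remark on notation.}
Inequality~\eqref{eq:source} is Theorem~2 of \citep{thudi2022}. There $j$ is written $\PP(S\mid\xs)$, but the sum that this symbol denotes in their proof is the joint probability. The distinction matters. In the example of Section~\ref{ssec:example}, putting the conditional probability $\delta$ in place of $j=\delta/2$ would give $\pi\le(1+e^{-\varepsilon}/2)^{-1}$, although $\pi=1$.

\section{Discussion}

We first check that the proof uses nothing superfluous, and then compare it with its predecessors.

\subsection{Both Ingredients are Needed}

The proof of Theorem~\ref{thm:main} uses the independence of $B$ and $R$ once, and DP once for each side. The other points may therefore be correlated among themselves in any way.

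Neither hypothesis can be dropped. Without DP, the algorithm may output $B$, giving $\pi=1$. Without independence, take two points that are both present or both absent, each case with probability $1/2$. Let $H$ apply randomized response independently to the two membership bits. Then $H$ is $\varepsilon$-DP, but $S=\{(1,1)\}$ has $\pi=(1+e^{-2\varepsilon})^{-1}$, which exceeds the bound for every $\varepsilon>0$.

\subsection{Comparison with Earlier Proofs}

Every proof in Section~\ref{ssec:previous} uses independence, DP and an average over the other points, and so does ours. Table~\ref{tb:proofs} lists what each needs beyond that and the definition of $\pi$.

\begin{table}[h]
\centering
\begin{tabular}{p{0.33\textwidth}p{0.58\textwidth}}
\toprule
\textbf{Proof} & \textbf{Further steps}\\
\midrule
Counting \citep{thudi2022} & Bayes' formula; pairing lemma; splitting, reindexing and cancelling sums\\
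Average, then invert \citep{steinke2023} & Nonvanishing of the likelihoods; Bayes' formula; monotonicity in the likelihood ratio\\
Invert, then average \citep{sablayrolles2019} & Posterior given the other points; Bayes' formula; log-likelihood ratio; monotonicity of the sigmoid\\
This paper & Evaluating $p(1-u_\lambda)$ and $qu_\lambda$\\
\bottomrule
\end{tabular}
\caption{Routes to Theorem~\ref{thm:main}.}
\label{tb:proofs}
\end{table}

The two short routes bound a likelihood ratio and then carry that bound through a nonlinear map. In~\eqref{eq:identity} there is no intermediate quantity to bound: the left side is the conclusion and the right side is the hypothesis. Since we never divide by a likelihood or condition on $B$, vanishing likelihoods and the cases $p\in\{0,1\}$ need no attention, and an additive $\delta$ passes straight through.

This is the extent of the simplification. It involves no new probabilistic principle, and one can also reach~\eqref{eq:identity} by subtracting $u_\lambda$ from Bayes' formula and clearing denominators. The gain is substantial relative to the counting proof, and amounts to a couple of elementary steps relative to the two short routes.

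\section{Conclusion}

The gap between an attack's positive accuracy and the bound of \citet{thudi2022} equals the expected slack in the DP inequality, times an explicit factor. Stating this as an identity proves their theorem in full, identifies the attacks for which it is tight, and shows how it degrades under $(\varepsilon,\delta)$-DP.

\end{document}
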